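\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}
\newtheorem{claim}{Claim}

\newcommand{\mX}{\mathcal{X}}
\newcommand{\K}{\mathfrak{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lab}{\mathsf{L}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\trng}{\mathrm{Tr}_{\mathrm{neg}}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\rank}{\mathrm{rank}}

\begin{document}
\title{Extremal Spaces for Classical Multidimensional Scaling}
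\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The distortion of classical multidimensional scaling (cMDS) is measured by the negative trace of the cMDS operator. We determine how large this trace can be. On an $n$-point metric space of unit diameter, with any probability measure, it is at most $(3\sqrt n-5)/32+O(n^{-1/2})$. Paley graphs therefore maximize it up to an additive error which tends to zero.

For compact spaces, Lim and M\'emoli proved that the operator is trace class when the covering numbers are $O(\varepsilon^{-D})$ with $D<2$. We show that a covering bound $N(\varepsilon)$ guarantees traceability if and only if $\int_0^1\sqrt{N(\varepsilon)}\,d\varepsilon<\infty$. We construct a non-traceable compact \emph{geodesic} space with covering numbers $O(\varepsilon^{-2})$. Finally, we prove that every compact Ahlfors regular space of dimension at least two, including the Euclidean square, is $(1+\eta)$-bi-Lipschitz to a non-traceable one for every $\eta>0$.
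\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}\label{sec:intro}

Classical multidimensional scaling (cMDS) turns a table of distances into a Euclidean point configuration. It centers the matrix of squared distances, diagonalizes it, and discards the negative part of the spectrum. For Euclidean data nothing is discarded. For other data, such as geodesic or network distances, the quality of the output depends on how much is.

The method extends from finite data sets to metric measure spaces \cite{ABK,KST,LM}. Each such space $\mX=(X,d,\mu)$ carries a compact self-adjoint operator $\K_\mX$. If this operator is trace class, then $\mX$ is called \emph{traceable} and cMDS produces a map $\Phi_\mX$ into $\ell^2$, defined almost everywhere. Lim and M\'emoli \cite[\S3.4]{LM} identified the error of this map:
\begin{equation}\label{eq:dis}
\iint\Big|\,\|\Phi_\mX(x)-\Phi_\mX(y)\|^2-d^2(x,y)\Big|\,d\mu(x)\,d\mu(y)=2\,\trng(\K_\mX).
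\end{equation}
Here the \emph{negative trace} $\trng$ is the sum of the absolute values of the negative eigenvalues.

Their paper bounds this quantity from both sides. They use Paley graphs, following Lyons \cite{Lyons}, to obtain finite spaces with large negative trace and a non-compact space which is not traceable. They also prove that a compact space is traceable if its covering numbers are $O(\varepsilon^{-D})$ for some $D<2$, and suggest that this criterion might be strengthened \cite[\S4.4 and \S7.1]{LM}. Ma and Stepanov \cite{MS} later showed that $\mathbb{RP}^n$ is not traceable for odd $n\geq3$, which places the critical exponent between $2$ and $3$.

The difficulty in making these results sharp is that squared distances are not arbitrary kernels. The triangle inequality restricts how much they can oscillate, and the existence of geodesics restricts them further.

\subsection*{Contributions}
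We first solve the extremal problem for finite spaces, up to a vanishing error. Every $n$-point metric measure space satisfies
\[
\trng(\K_\mX)\leq\left(\frac{3\sqrt n-5}{32}+\frac{C}{\sqrt n}\right)\diam(X)^2
\]
with an absolute constant $C$ (Theorem \ref{thm:finite}). Paley graphs attain both the leading term and the constant term. For symmetric dissimilarities without the triangle inequality the leading constant would be $1/8$ rather than $3/32$. We also show that asymptotically extremal spaces are close to quasirandom graphs of diameter two.

Next, we find the exact covering condition for traceability. Among spaces of diameter at most one whose covering numbers are bounded by a nonincreasing function $N\geq4$, the largest negative trace equals $\int_0^1\sqrt{N(\varepsilon)}\,d\varepsilon$ up to absolute constant factors (Theorem \ref{thm:entropy}). The new part is the lower bound. It shows that the criterion of \cite{LM} can be improved only by subpolynomial factors.

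The spaces in that lower bound are totally disconnected, whereas spheres, tori and metric graphs are geodesic. We show that the exponent $2$ cannot be improved for geodesic spaces either. For every $D>1$ we construct a compact geodesic space of topological dimension one, with covering numbers $O(\varepsilon^{-D})$, whose $i$-th eigenvalue has size $i^{-1/2-1/D}$ along a subsequence (Theorem \ref{thm:geodesic}). This is the slowest decay that the covering bound allows. For $D=2$ the space is not traceable.

Finally, the same threshold appears inside every bi-Lipschitz class of Ahlfors regular spaces. In dimension $D\geq2$, an arbitrarily small relative change of the distances produces a non-traceable space, with the measure unchanged (Theorem \ref{thm:bilip}). The new metric need not be geodesic.

\subsection*{Organization}
In \S\ref{sec:prelim} we fix notation. In \S\ref{sec:finite} we treat finite spaces. In \S\ref{sec:entropy} we prove the covering criterion. In \S\ref{sec:geodesic} we construct the geodesic examples, and in \S\ref{sec:bilip} we study bi-Lipschitz perturbations. In \S\ref{sec:discussion} we compare our results with earlier work and state some questions. Appendix \S\ref{sec:relegated} contains the proofs of two lemmas, and Appendix \S\ref{sec:operators} collects the facts about singular values that we use.

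\section{cMDS on metric measure spaces}\label{sec:prelim}

An \textbf{mm-space} is a triple $\mX=(X,d,\mu)$, where $(X,d)$ is a compact metric space and $\mu$ is a fully supported Borel probability measure. The covering number $N(\varepsilon,X)$ is the least number of closed balls of radius $\varepsilon$ which cover $X$.

We identify a bounded kernel $F$ on $X\times X$ with its integral operator on $L^2(\mu)$. We write $F_x:=F(x,\cdot)$ and $\E F:=\iint F\,d\mu\,d\mu$. More generally, $\E$ denotes the average over independent points. Powers of kernels, such as $d^2$, are always taken pointwise. The singular values of an operator $F$ are $s_1(F)\geq s_2(F)\geq\cdots$, its operator norm is $\|F\|$, and its Schatten norms are $\|F\|_p:=(\sum_is_i(F)^p)^{1/p}$. In particular,
\[
\|F\|_2^2=\E F^2\qquad\text{and}\qquad\|F\|_4^4=\E\,\langle F_x,F_y\rangle^2.
\]

Let $P$ be the orthogonal projection of $L^2(\mu)$ onto the functions of mean zero. The \textbf{cMDS operator} of $\mX$ is
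\[
\K_\mX:=-\tfrac12\,P\,d^2\,P.
\]
It differs from $-\frac12d^2$ by an operator of rank at most two. Hence $\mX$ is traceable if and only if $\|d^2\|_1<\infty$. This is also equivalent to $\trng(\K_\mX)<\infty$ (Lemma \ref{lem:negtrace}). For the uniform measure on $n$ points, $\K_\mX$ is $1/n$ times the usual cMDS matrix.

\section{The case of finite metric spaces}\label{sec:finite}

\begin{example}[Paley graphs]\label{ex:paley}
Let $q\equiv1\pmod4$ be prime. Give $\F_q$ the uniform measure, and put two distinct elements at distance $1$ if their difference is a square and at distance $2$ otherwise. The nonzero eigenvalues of the cMDS operator of this space $\mathcal G_q$ are $(5\pm3\sqrt q)/(4q)$, each with multiplicity $(q-1)/2$ \cite[\S3.3]{LM}. Thus
\[
\trng(\K_{\mathcal G_q})=\Big(1-\frac1q\Big)\,\frac{3\sqrt q-5}{32}\;\diam(\mathcal G_q)^2.
\]
\end{example}

No other metric or measure does appreciably worse.

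\begin{theorem}[extremality of Paley graphs]\label{thm:finite}
There is an absolute constant $C$ such that every mm-space $\mX$ with $n$ points satisfies
\[
\trng(\K_\mX)\leq\left(\frac{3\sqrt n-5}{32}+\frac{C}{\sqrt n}\right)\diam(X)^2.
\]
Moreover, along any sequence of $n$-point mm-spaces of diameter $2$ with $n\to\infty$ and $\trng(\K_\mX)/\sqrt n\to3/8$, we have
\[
\E\,\dist(d,\{1,2\})\to0\qquad\text{and}\qquad\big\|d^2-\tfrac52\big\|\to0.
\]
\end{theorem}

For the rest of this section $\mX$ is finite and $\diam(X)\leq2$. We put
\[
W:=d^2-\tfrac52\qquad\text{and}\qquad V:=\E\,\dist(d,\{1,2\}).
\]

\begin{remark}[overview of the proof]
When $d(x,y)\in[1,2]$ we have $|W(x,y)|\leq3/2$. If this held for all pairs, the inequality $\|W\|_1\leq\sqrt n\,\|W\|_2$ would give the theorem. Distances below $1$ can make $\|W\|_2$ larger than $3/2$, and we must show that they do not help. The first lemma below does this for spaces which are far from quasirandom graphs. The second does it for the remaining spaces, where short distances are paid for either by distances strictly between $1$ and $2$ or by strongly correlated rows of $W$.
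\end{remark}

\begin{lemma}\label{lem:global}
For every $\eta>0$ there are $\kappa>0$ and $R<\infty$ such that every finite mm-space of diameter at most $2$ satisfies at least one of the following:
\begin{enumerate}
\item there is a kernel $M$ with $\|M\|_1\leq R$ and $\|W-M\|_2\leq\frac32-\kappa$;
\item $\|W\|\leq\eta$ and $V\leq\eta$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:local}
There are absolute constants $\eta_0>0$ and $\Lambda<\infty$ such that, if $\|W\|\leq\eta_0$ and $V\leq\eta_0$, then
\[
\|W\|_2^2\leq\tfrac94+\Lambda\,\|W\|_4^4.
\]
\end{lemma}

Lemma \ref{lem:global} is proved in Appendix \S\ref{sec:relegated}, and Lemma \ref{lem:local} in \S\ref{sec:local}.

\begin{proof}[Proof of Theorem \ref{thm:finite}]
We may assume that $n\geq2$ and $\diam(X)=2$. Then $\K_\mX=-\frac12PWP$ and $\tr(W)=-\frac52$. Compressing an operator does not increase the sum of its positive eigenvalues, so
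\begin{equation}\label{eq:negW}
\trng(\K_\mX)\leq\tfrac14\big(\|W\|_1-\tfrac52\big).
\end{equation}
It therefore suffices to prove $\|W\|_1\leq\frac32\sqrt n+O(n^{-1/2})$. Apply Lemma \ref{lem:global} with a fixed $\eta\leq\eta_0$ such that $6\Lambda\eta^2\leq1$.

In case (1),
\begin{equation}\label{eq:case1}
\|W\|_1\leq R+\big(\tfrac32-\kappa\big)\sqrt n\leq\tfrac32\sqrt n+\frac{R^2}{4\kappa\sqrt n}.
\end{equation}

In case (2), the $n$ singular values of $W$ lie in $[0,\eta]$, where $s\mapsto s^2-\Lambda s^4$ is convex. Let $\bar s:=\|W\|_1/n$ be their mean. Lemma \ref{lem:local} and Jensen's inequality give $\bar s^2-\Lambda\bar s^4\leq9/(4n)$. Since $\Lambda\bar s^2\leq1/6$, we get $\bar s^2\leq3/n$, and then $\bar s^2\leq9/(4n)+9\Lambda/n^2$. Hence
\[
\|W\|_1\leq\tfrac32\sqrt n\,\sqrt{1+4\Lambda/n}\leq\tfrac32\sqrt n+\frac{3\Lambda}{\sqrt n}.
\]

For the last assertion, apply Lemma \ref{lem:global} with an arbitrary $\eta>0$. By \eqref{eq:negW} and the first inequality in \eqref{eq:case1}, case (1) occurs for only finitely many spaces of the sequence.
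\end{proof}

\subsection{Proof of Lemma \ref{lem:local}}\label{sec:local}

Call a pair $(x,y)$ \emph{low} if $d(x,y)\leq3/2$ and \emph{high} otherwise. Define symmetric kernels by
\[
(S,\xi,\zeta):=\begin{cases}(-1,\ d-1,\ 0)&\text{on low pairs},\\(+1,\ 0,\ 2-d)&\text{on high pairs}.\end{cases}
\]
Then $|\xi|+\zeta=\dist(d,\{1,2\})\leq1$ and $|W-\frac32S|\leq4(|\xi|+\zeta)$. It follows that $\|W-\frac32S\|_2\leq4\sqrt V$, and so
\begin{equation}\label{eq:SW}
\sigma:=\|S\|\leq\|W\|+4\sqrt V,\qquad\|S\|_4\leq\|W\|_4+4\sqrt V.
\end{equation}
We use the triangle inequality only in the following form:
\begin{equation}\label{eq:tri}
\xi(x,z)+\xi(z,y)+\zeta(x,y)\geq0\quad\text{if $(x,z),(z,y)$ are low and $(x,y)$ is high.}
\end{equation}

Put $\Gamma:=10^6$, $Z:=\E\zeta\leq V$ and $t:=\Gamma Z$. We take $\eta_0$ small enough that $t\leq1/2$. Split $\xi$ as
\[
\xi=\tau+\alpha-\beta,\qquad\alpha:=(\xi-t)_+,\qquad\beta:=(-\xi-t)_+,
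\]
so that $\tau$ is $\xi$ truncated to $[-t,t]$. Finally, put $\gamma:=\alpha+\zeta$.

\begin{claim}\label{cl:tau}
$-\E\tau\leq Z/2+12\,\sigma t$.
\end{claim}
\begin{proof}
Truncation is odd, nondecreasing and $1$-Lipschitz. So the triples in \eqref{eq:tri} also satisfy
\begin{equation}\label{eq:tritrunc}
\tau(x,z)+\tau(z,y)+\min\{\zeta(x,y),2t\}\geq0.
\end{equation}
For any kernel $F$ with $|F|\leq2t$ and any choice of signs,
\[
\left|\,\E\Big[F(x,z)\,\frac{1\pm S(z,y)}2\,\frac{1\pm S(x,y)}2\Big]-\frac14\,\E F\,\right|\leq2t\sigma.
\]
Indeed, after one variable is fixed, each of the three terms containing $S$ has the form $\pm\frac14\langle f,Sg\rangle$ with $|f|\leq2t$ and $|g|\leq1$. Integrating \eqref{eq:tritrunc} over the triples in \eqref{eq:tri} now gives $0\leq\frac12\E\tau+\frac14Z+6t\sigma$.
\end{proof}

\begin{claim}\label{cl:beta}
$\E\beta\leq8\,(\sigma+\Gamma^{-1/2})\,\E\gamma+4\,\|S\|_4^4$.
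\end{claim}
\begin{proof}
Fix $z$, and let $A_z:=\{x:\beta(x,z)>0\}$ and $p:=\mu(A_z)$. The high pairs in $A_z\times A_z$ have measure
\[
\tfrac12\big(p^2+\langle S\one_{A_z},\one_{A_z}\rangle\big)\geq\tfrac12\,p\,(p-\sigma).
\]
By \eqref{eq:tri}, all of them satisfy $\zeta>2t$. By Markov's inequality, the set $\{\zeta>2t\}$ has measure at most $1/(2\Gamma)$; this also holds if $Z=0$. Therefore
\begin{equation}\label{eq:Az}
\mu(A_z)\leq\sigma+\Gamma^{-1/2}\qquad\text{for every }z\in X.
\end{equation}

Now suppose that $\beta(x,z)>0$. If $S(x,y)\neq S(z,y)$, then \eqref{eq:tri}, possibly with $x$ and $z$ exchanged, gives
\[
\beta(x,z)\leq\gamma(x,y)+\gamma(z,y).
\]
The set of such $y$ has measure $\frac12(1-\langle S_x,S_z\rangle)$. If $\langle S_x,S_z\rangle\leq\frac12$, this measure is at least $\frac14$ and we integrate over $y$. Otherwise $\beta(x,z)\leq1\leq4\langle S_x,S_z\rangle^2$. In both cases,
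\[
\beta(x,z)\leq4\int(\gamma_x+\gamma_z)\,d\mu+4\langle S_x,S_z\rangle^2.
\]
Integrating over $\{\beta>0\}$ and using \eqref{eq:Az} proves the claim.
\end{proof}

We have $W^2-\frac94=\phi(d)$, where $\phi(s):=(s^2-1)(s^2-4)$. On high pairs,
\[
\phi(d)=-\zeta(4-\zeta)(1-\zeta)(3-\zeta)\leq-4\zeta.
\]
For low pairs, note that $\phi'\geq-7$ on $[0,1]$, that $\phi'\leq-1$ on $[1,\frac32]$, and that
\[
\phi(1+\tau)=-6\tau+\tau^2+4\tau^3+\tau^4\leq-6\tau+4t^2.
\]
Hence on all pairs
\[
\phi(d)\leq-6\tau+4t^2-\alpha+7\beta-4\zeta.
\]
We take averages and apply Claim \ref{cl:tau}, and then Claim \ref{cl:beta} together with $Z\leq\min\{V,\E\gamma\}$:
\begin{align*}
\|W\|_2^2-\tfrac94
&\leq-\E\gamma-\E\beta+8\,\E\beta+(72\,\Gamma\sigma+4\Gamma^2Z)\,Z\\
&\leq-\E\gamma-\E\beta+\big(64\,\Gamma^{-1/2}+64\,\sigma+72\,\Gamma\sigma+4\Gamma^2V\big)\,\E\gamma+32\,\|S\|_4^4.
\end{align*}
By \eqref{eq:SW}, the bracket is at most $1/2$ when $\eta_0$ is small. Also,
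\[
V\leq t+\E\gamma+\E\beta\leq(\Gamma+1)(\E\gamma+\E\beta).
\]
Using \eqref{eq:SW} again, we find an absolute constant $\Lambda$ with
\[
\|W\|_2^2-\tfrac94\leq-\frac{V}{2(\Gamma+1)}+\Lambda V^2+\Lambda\,\|W\|_4^4.
\]
For small $\eta_0$ the first two terms on the right have a nonpositive sum. This proves Lemma \ref{lem:local}.\qed

\section{Traceability and covering numbers}\label{sec:entropy}

Let $N:(0,1]\to[4,\infty)$ be nonincreasing. Denote by $\mathcal C(N)$ the class of mm-spaces with $\diam(X)\leq1$ and $N(\varepsilon,X)\leq N(\varepsilon)$ for all $\varepsilon\in(0,1]$, and put
\[
I(N):=\int_0^1\sqrt{N(\varepsilon)}\,d\varepsilon\in(0,\infty].
\]
We call an mm-space \textbf{homogeneous} if its measure-preserving isometries act transitively.

\begin{theorem}[the exact covering condition]\label{thm:entropy}
Every $\mX\in\mathcal C(N)$ satisfies $\|\K_\mX\|_1\leq20\,I(N)$, and some homogeneous $\mX\in\mathcal C(N)$ satisfies $\trng(\K_\mX)\geq I(N)/256$. In particular, all spaces in $\mathcal C(N)$ are traceable if and only if $I(N)<\infty$.
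\end{theorem}

\begin{example}
A bound $N(\varepsilon,X)=O\big(\varepsilon^{-2}\log^{-a}(e/\varepsilon)\big)$ guarantees traceability exactly when $a>2$.
\end{example}

The upper bound is a standard approximation argument (cf.\ \cite{CHK,GD}). We give it in a form which involves only the $n$-median costs
\[
e_n(\mX):=\inf\Big\{\int\dist(x,Y)\,d\mu(x):Y\subseteq X,\ 1\leq|Y|\leq n\Big\}.
\]

\begin{proposition}\label{prop:upper}
Every mm-space of diameter $\Delta$ satisfies $s_{3n}(\K_\mX)\leq2\Delta\,e_n(\mX)/\sqrt n$ for all $n\geq1$, and
\[
\|\K_\mX\|_1\leq10\,\Delta\sum_{n\geq1}\frac{e_n(\mX)}{\sqrt n}.
\]
In particular, $N(\varepsilon,X)=O(\varepsilon^{-D})$ implies $s_i(\K_\mX)=O(i^{-1/2-1/D})$.
\end{proposition}
\begin{proof}
Let $|Y|\leq n$, let $\pi:X\to Y$ be a measurable nearest point map, and put $\rho(x):=d(x,\pi x)$. The kernel
\[
G(x,y):=d^2(\pi x,y)+d^2(x,\pi y)-d^2(\pi x,\pi y)
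\]
has rank at most $2n$. Since $d^2$ is $2\Delta$-Lipschitz in each variable,
\[
|d^2(x,y)-G(x,y)|\leq4\Delta\min\{\rho(x),\rho(y)\}\leq4\Delta\sqrt{\rho(x)\rho(y)}.
\]
Thus $\|\K_\mX+\frac12PGP\|_2\leq2\Delta\int\rho\,d\mu$. This gives $\sum_{i>2n}s_i(\K_\mX)^2\leq(2\Delta e_n)^2$, and hence the bound on $s_{3n}$. When $n=1$ we have $PGP=0$, so also $s_1\leq2\Delta e_1$. We conclude with $\sum_is_i\leq2s_1+3\sum_ns_{3n}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:entropy}]
For $\mX\in\mathcal C(N)$, the number $e_n(\mX)$ is at most the length of the interval $\{\varepsilon:N(\varepsilon)>n\}$. Hence $\sum_ne_n/\sqrt n\leq2I(N)$, and the upper bound follows.

For the lower bound, let $\varepsilon_m$ be the length of $\{\varepsilon:N(\varepsilon)\geq4^m\}$ for $m\geq1$. Then $\varepsilon_1=1$ and $\varepsilon_m\downarrow0$. With $t_m:=(\varepsilon_m-\varepsilon_{m+1})/8$ we have
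\begin{equation}\label{eq:T}
\sum_mt_m=\frac18,\qquad T:=\sum_m2^{m-1}t_m\geq\max\Big\{\frac18,\frac{I(N)}{32}\Big\}.
\end{equation}

\smallskip\noindent\emph{The construction.}
Let $X$ be the group $\prod_m\F_2^2$ with its Haar measure, where $m$ runs over the indices with $\varepsilon_m>0$. Write $w=(w_1,w_2,\dots)$ and $w_m=(a_m,b_m)$. Let $X_0$ be the subgroup $\{a_1=0\}$. Define
\[
f_m(w):=(-1)^{b_1a_2+\cdots+b_{m-1}a_m+b_m},\qquad f:=\sum_mt_mf_m.
\]
Put $\rho(0):=0$, and $\rho(w):=\varepsilon_j/4$ if $w_j$ is the first nonzero entry of $w$. Since $f_m$ depends only on $w_1,\dots,w_m$, we have $|f|\leq\frac18$ and $|f(w)-f(w')|\leq\rho(w+w')$. Set
\[
d(x,y):=\begin{cases}\rho(x+y)&\text{if }x+y\in X_0,\\[2pt]\sqrt{\frac12+f(x+y)}&\text{otherwise.}\end{cases}
\]
On each coset of $X_0$ this is an ultrametric bounded by $\frac14$. Between the two cosets it takes values in $[\frac12,1]$ and is $1$-Lipschitz in each variable for that ultrametric. So $d$ is a translation invariant metric, and it induces the product topology.

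If $4^m\leq N(\varepsilon)<4^{m+1}$, then $\varepsilon\geq\varepsilon_{m+1}$. The $4^m$ sets obtained by fixing $w_1,\dots,w_m$ therefore have diameter at most $\varepsilon$. Hence $\mX\in\mathcal C(N)$.

\smallskip\noindent\emph{The spectrum.}
The function $f$ does not depend on $a_1$. We regard $f$ and $\rho^2$ as functions on $X_0$ and take Fourier transforms there. Each nontrivial character $\chi$ of $X_0$ has two extensions to $X$. They are eigenfunctions of $\K_\mX$ with eigenvalues
\[
-\tfrac14\big(\widehat{\rho^2}(\chi)\pm\widehat f(\chi)\big).
\]
The function $f_m$ has $4^{m-1}$ nonzero Fourier coefficients, each of modulus $2^{-(m-1)}$. The corresponding characters involve $b_m$ and no later coordinate, so they are different for different $m$. Hence $\sum_{\chi\neq1}|\widehat f(\chi)|=T$. On the other hand,
\[
\rho^2=\frac1{16}-\sum_m\frac{\varepsilon_m^2-\varepsilon_{m+1}^2}{16}\,\one_{\{w_1=\cdots=w_m=0\}}.
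\]
The Fourier coefficients of the indicator of an open subgroup are nonnegative and sum to $1$. Thus $\sum_{\chi\neq1}|\widehat{\rho^2}(\chi)|\leq\frac1{16}$. By \eqref{eq:T},
\[
\trng(\K_\mX)\geq\frac14\Big(T-\frac1{16}\Big)\geq\frac T8\geq\frac{I(N)}{256}.\qedhere
\]
\end{proof}

\section{A geodesic space with non-traceable cMDS operator}\label{sec:geodesic}

\begin{theorem}\label{thm:geodesic}
For every $D>1$ there is a geodesic mm-space $\mX$ of topological dimension one such that
\[
N(\varepsilon,X)=O(\varepsilon^{-D})\qquad\text{and}\qquad0<\limsup_{i\to\infty}\ i^{\frac12+\frac1D}\,s_i(\K_\mX)<\infty.
\]
Consequently $\|\K_\mX\|_p<\infty$ if and only if $p>\frac{2D}{D+2}$. For $D=2$, the space $\mX$ is not traceable.
\end{theorem}

\begin{remark}[overview of the construction]
At a scale $r$ we want to perturb the distances between about $r^{-D}$ points by $r$ times a matrix which correlates with a Hadamard matrix. Joining all pairs by separate paths would make the space far too large. Instead, we give each point $k$ short labels, and let paths with the same label share a copy of a tree. A shortest path selects the cheapest of $k$ possible changes of label. Each of these $k$ costs is a kernel of small rank, but their minimum correlates with a Hadamard matrix of full size.
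\end{remark}

\subsection{The construction}
Fix an integer $k$ with $k(1-1/D)>2$. Put $\Sigma:=\F_2^k$, $Q:=2^k$ and $\theta:=Q^{-1/D}$, so that
\begin{equation}\label{eq:Qtheta}
Q\theta>4.
\end{equation}
Implicit constants in this section depend only on $D$ and $k$.

Let $\mathcal T$ be the tree of finite words over $\Sigma$, with its root on top. The edge from a word of length $\ell$ to its parent has \emph{level} $\ell$ and length $\theta^\ell$. We view a word $x\in\Sigma^m$ as a $k\times m$ matrix with rows $x^1,\dots,x^k\in\F_2^m$.

The set of \emph{labels} is $\Lab_m:=\{1,\dots,k\}\times\F_2^m$. Put $\delta((i,a),(i,b)):=1$ if $a\neq b$ and $a\cdot b=0$ in $\F_2$, and put all other pairs of distinct labels at distance $2$. This defines a metric $\delta$ on $\Lab_m$. The labels of a word $x\in\Sigma^m$ are
\[
\Lab(x):=\{(1,x^1),\dots,(k,x^k)\}.
\]

We choose integers $0=m_0<m_1<\cdots$ inductively, with $m_j>2m_{j-1}$ and with $m_j$ large enough for item (3) of Lemma \ref{lem:graphs}. Put $r_j:=\theta^{m_j}$. We build connected finite metric graphs $G_j$ with edge lengths in $[r_j,2r_j]$ and with marked vertices $v_x$, $x\in\Sigma^{m_j}$. The graph $G_0$ is a single marked vertex. Given $G_{j-1}$, write $m=m_j$ and $r=r_j$, and proceed in two steps.

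\smallskip\noindent\emph{Step 1.}
At each marked vertex $v_x$ of $G_{j-1}$, attach the subtree of $\mathcal T$ rooted at $x$, down to level $m$. Subdivide all edges into pieces with lengths in $[r,2r]$, and call the result $G_j'$. The leaves of the attached trees are the words in $\Sigma^m$.

For a point $p\in G_{j-1}$ put $\Lab(p):=\Lab_m$. For any other $p\in G_j'$, let $\Lab(p)$ be the union of the sets $\Lab(x)$ over the leaves $x$ at or below $p$. This set has a constant value $\Lab(e)$ on the interior of each edge $e$, and it can only grow as one moves up a tree.

\smallskip\noindent\emph{Step 2.}
The vertices of $G_j$ are the pairs $(p,l)$, where $p$ is a vertex of $G_j'$ and $l\in\Lab(p)$, together with new marked vertices $v_x$, $x\in\Sigma^m$. There are three kinds of edges:
\begin{itemize}
\item a \emph{horizontal edge} $e\times\{l\}$, as long as $e$, for each edge $e$ of $G_j'$ and each $l\in\Lab(e)$;
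\item a \emph{rung} of length $r\,\delta(l,l')$ from $(p,l)$ to $(p,l')$, for each vertex $p$ and each pair of distinct $l,l'\in\Lab(p)$;
\item a \emph{spoke} of length $r$ from $v_x$ to $(x,l)$, for each $x\in\Sigma^m$ and each $l\in\Lab(x)$.
\end{itemize}
Forgetting labels and collapsing rungs and spokes defines a surjection $\pi:G_j\to G_j'$.

\begin{lemma}\label{lem:graphs}
The graph $G_j$ has the following properties.
\begin{enumerate}
\item $0\leq d_{G_j}(u,u')-d_{G_j'}(\pi u,\pi u')\leq6r$ for all $u,u'\in G_j$.
\item For distinct $x,y\in\Sigma^m$,
\[
d_{G_j}(v_x,v_y)=d_{G_j'}(x,y)+2r+r\min\{\delta(l,l'):l\in\Lab(x),\ l'\in\Lab(y)\}.
\]
\item If $m$ is sufficiently large in terms of $G_{j-1}$, then $G_j$ has $O(r^{-D})$ edges.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The map $\pi$ is $1$-Lipschitz. Consider two vertices $(p,l)$ and $(p',l')$. A geodesic from $p$ to $p'$ in $G_j'$ ascends a tree, runs in $G_{j-1}$, and descends a tree, where any of these parts may be empty. So it contains a vertex $p''$ such that $l$ is available from $p$ to $p''$ and $l'$ is available from $p''$ to $p'$. Lifting the geodesic, with at most one rung at $p''$, gives
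\begin{equation}\label{eq:lift}
d_{G_j}\big((p,l),(p',l')\big)\leq d_{G_j'}(p,p')+r\,\delta(l,l').
\end{equation}
Every point of $G_j$ is within $r$ of a vertex of the form $(p,l)$, so (1) follows.

\smallskip\noindent
(2) The upper bound follows from \eqref{eq:lift}. Conversely, a shortest path from $v_x$ to $v_y$ begins with a spoke to some $(x,l)$ and ends with a spoke from some $(y,l')$. Its horizontal edges have total length at least $d_{G_j'}(x,y)$. Each change of label, made along a rung or along two consecutive spokes, costs at least $r$ times the $\delta$-distance between the two labels. These costs add up to at least $r\,\delta(l,l')$.

\smallskip\noindent
(3) There are $Q^{m-h}$ tree edges of level $m-h$. Each is cut into at most $\theta^{-h}$ pieces and carries $k2^h$ labels. A piece and its lower endpoint account for at most $k^24^h$ horizontal edges and rungs. By \eqref{eq:Qtheta}, their total number is at most
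\[
k^2Q^m\sum_{h\geq0}\Big(\frac4{Q\theta}\Big)^h=O(Q^m).
\]
There are $kQ^m$ spokes. The number of edges over $G_{j-1}$ is at most $C_{j-1}\theta^{-m}4^m$, where $C_{j-1}$ does not depend on $m$. By \eqref{eq:Qtheta} this is at most $Q^m$ for large $m$. Finally, $Q^m=r^{-D}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:geodesic}}
Composing $\pi$ with the collapse of the attached trees gives a $1$-Lipschitz surjection $G_j\to G_{j-1}$ which changes distances by $O(r_{j-1})$. Let $X$ be the inverse limit of these maps, and let $d:=\lim_jd_{G_j}$. The limit is increasing and uniform, so $d$ is a metric inducing the compact inverse limit topology. The projection $X\to G_j$ is onto and changes distances by $O(r_j)$.

Thus $X$ is a compact Gromov--Hausdorff limit of length spaces, and so it is geodesic \cite[\S2.5 and \S7.5]{BBI}. It contains arcs and admits maps to graphs with arbitrarily small fibers, so its topological dimension is one.

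\smallskip\noindent\emph{Covering numbers.}
Let $r_j<\varepsilon\leq r_{j-1}$. The surjection $X\to G_j'$ changes distances by $O(\varepsilon)$. It therefore suffices to find an $O(\varepsilon)$-net of $G_j'$ with $O(\varepsilon^{-D})$ points. By item (3) of Lemma \ref{lem:graphs}, the subgraph $G_{j-1}$ needs $O(r_{j-1}^{1-D}/\varepsilon)=O(\varepsilon^{-D})$ points. The tree edges of those levels $\ell$ for which $\theta^\ell\geq\varepsilon$ need
\[
O\Big(\sum_{\ell:\,\theta^\ell\geq\varepsilon}(Q\theta)^\ell/\varepsilon\Big)=O(\varepsilon^{-D})
\]
points. The rest of $G_j'$ lies within $O(\varepsilon)$ of these two parts.

\smallskip\noindent\emph{The measure.}
An infinite word $x\in\Sigma^\N$ determines the point $(v_{x|m_j})_j$ of $X$, where $x|m$ is the prefix of length $m$. This map is continuous. Let $A$ and $B$ be the sets of infinite words with first letter $(0,\dots,0)$ and $(1,\dots,1)$, respectively, each with its uniform probability measure. Let $\mu$ be the average of the images of these two measures and an arbitrary fully supported probability measure on $X$.

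Denote by $T:L^2(B)\to L^2(A)$ the operator with kernel $d^2$. The restriction maps $J_A:L^2(\mu)\to L^2(A)$ and $J_B:L^2(\mu)\to L^2(B)$ have norm at most $\sqrt3$, and $T=J_A\,d^2\,J_B^*$. Hence
\begin{equation}\label{eq:TK}
s_{i+2}(T)\leq3\,s_{i+2}(d^2)\leq6\,s_i(\K_\mX).
\end{equation}

\smallskip\noindent\emph{The spectrum.}
Let $x\in A$ and $y\in B$. Put $h_j(x,y):=1$ if $(x|m_j)^i\cdot(y|m_j)^i=1$ for all $i=1,\dots,k$, and $h_j(x,y):=0$ otherwise. Corresponding rows of $x$ and $y$ differ in their first entry. So the minimum in item (2) of Lemma \ref{lem:graphs} equals $1+h_j(x,y)$, and by induction
\[
d(x,y)=c_0+\sum_{j\geq1}r_j\,h_j(x,y),\qquad c_0:=2\sum_{\ell\geq1}\theta^\ell+3\sum_{j\geq1}r_j.
\]

Fix a large $j$, and put $r:=r_j$ and $n:=Q^{m_j-1}$, so that $r=\theta n^{-1/D}$. On $A\times B$ define
\[
u:=c_0+\sum_{1\leq j'<j}r_{j'}h_{j'},\qquad E:=d^2-u^2.
\]
The kernel $u^2$ has rank at most $Q^{m_{j-1}}=o(n)$. Since $r_{j+1}\leq r^2$, we have $E=2r\,u\,h_j+O(r^2)$ uniformly. In particular, $\|E\|_2=O(r)$.

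We test $E$ against the kernel
\[
U(x,y):=(-1)^{k+\sum_i(x|m_j)^i\cdot(y|m_j)^i}.
\]
As a function of the letters in positions $2,\dots,m_j$, this is a Hadamard matrix of order $n$. So $U$ has $n$ nonzero singular values, all equal to $n^{-1/2}$. Moreover $U=1$ wherever $h_j=1$, and this event has probability $2^{-k}(1-2^{1-m_j})^k\geq4^{-k}$. Since $u\geq2\theta$, there is a constant $c>0$ such that, for all large $j$ and all $1\leq n'\leq n$,
\[
c\,r\leq\iint_{A\times B}E(x,y)\,U(x,y)\leq\frac1{\sqrt n}\sum_{i\leq n}s_i(E)\leq\sqrt{\frac{n'}n}\;\|E\|_2+\sqrt n\;s_{n'}(E).
\]
Take $n':=\lceil c'n\rceil$, where $c'>0$ is a sufficiently small constant. Then $s_{n'}(E)\geq cr/(2\sqrt n)$. As $T-E$ has rank $o(n)$, we obtain
\[
s_{\lfloor n'/2\rfloor}(T)\geq\frac{c\theta}2\,n^{-\frac12-\frac1D}
\]
for all large $j$. By \eqref{eq:TK}, the upper limit in the theorem is positive. It is finite by Proposition \ref{prop:upper}. The assertion about Schatten norms follows, because $\|\K_\mX\|_p<\infty$ forces $s_i(\K_\mX)=o(i^{-1/p})$.\qed

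\section{Traceability under bi-Lipschitz perturbations}\label{sec:bilip}

An mm-space with more than one point is \textbf{Ahlfors $D$-regular} if there is a constant $C$ such that $C^{-1}r^D\leq\mu(B(x,r))\leq Cr^D$ for all $x\in X$ and $0<r\leq\diam(X)$. If $D<2$, then every bi-Lipschitz equivalent metric is traceable, by \cite[\S4.4]{LM} or Proposition \ref{prop:upper}. The converse holds in a strong form.

\begin{theorem}\label{thm:bilip}
Let $(X,d,\mu)$ be Ahlfors $D$-regular with $D\geq2$. For every $\eta>0$ there is a metric $d'$ on $X$ with $d\leq d'\leq(1+\eta)\,d$ such that $(X,d',\mu)$ is not traceable.
\end{theorem}

\begin{example}
The theorem applies to the round spheres and the products of circles of dimension at least two, which are traceable \cite{KST,LM}. It also applies to the square $[0,1]^2$, whose negative trace is zero. So a metric on the square can embed in the plane with bi-Lipschitz distortion $1+\eta$ and still have infinite negative trace with respect to Lebesgue measure.
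\end{example}

In dimension two a single scale contributes only a bounded amount to the trace norm, while adding many scales increases the Lipschitz constant. The next lemma avoids this by placing different scales on disjoint sets of \emph{pairs} of points. Put $R:=\diam(X)/4$.

\begin{lemma}\label{lem:kernel}
Under the hypotheses of Theorem \ref{thm:bilip}, there is a symmetric Lipschitz kernel $F\geq0$ which vanishes on $\{d<2R\}$ and is not trace class.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:bilip}]
Put $d_0:=d+\eta\min\{d,R\}$, which is a metric between $d$ and $(1+\eta)d$. For $a>0$ define $d_1$ and $G$ by
\[
d_1:=\sqrt{d_0^2+aF}=d_0+\eta\,G.
\]
Then $\eta G=\psi(\max\{d_0,R\},aF)$, where $\psi(s,u):=\sqrt{s^2+u}-s$. For $s\geq R$ and $u\geq0$ we have $|\partial_u\psi|\leq1/R$ and $|\partial_s\psi|\leq u/R^2$. So if $a$ is small, then $0\leq G\leq R$ and $G$ is $1$-Lipschitz in each variable. Also, $G$ vanishes on $\{d<2R\}$.

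We check that $\rho:=\min\{d,R\}+G$ satisfies $\rho(x,y)\leq\rho(x,z)+\rho(z,y)$. This is clear if $G(x,y)=0$. Otherwise $d(x,y)\geq2R$, and by symmetry we may assume $d(z,y)\geq R$. If also $d(x,z)\geq R$, the right side is at least $2R\geq\rho(x,y)$. If not, it is at least
\[
d(x,z)+R+G(z,y)\geq R+G(x,y)=\rho(x,y).
\]
Since $\rho\leq d$, the function $d_1=d+\eta\rho$ is a metric between $d$ and $(1+\eta)d$. The kernel $d_1^2-d_0^2=aF$ is not trace class, so at least one of $d_0$ and $d_1$ can serve as $d'$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:kernel}]
Let $A$ and $B$ be closed balls of radius $R$ whose centers are $4R$ apart. Let $\mathcal L$ be the Banach space of Lipschitz kernels on $X\times X$ which vanish outside $A\times B$, normed by the larger of the Lipschitz constants in the two variables. It suffices to find an element of $\mathcal L$ which is not trace class. Indeed, its pointwise positive or negative part is then not trace class, and neither is the sum of that part and its transpose. By the closed graph theorem, it is enough to show that the trace norm is unbounded on a bounded subset of $\mathcal L$.

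By Ahlfors regularity there is $c>0$ such that, for every $n\geq1$, each ball of radius $\varrho\leq R$ contains $n$ disjoint balls of radius $c\varrho n^{-1/D}$. To a ball $B(p,r)$ we associate the $1$-Lipschitz bump $(r-d(\cdot,p))_+$, whose squared $L^2$ norm is comparable to $r^{2+D}$. Here and below, the constants of comparison depend only on $\mX$.

Fix $J\geq1$. Choose disjoint balls $A_a\subseteq A$ and disjoint balls $B_a\subseteq B$, indexed by $a\in\mathbb Z/J\mathbb Z$, of radius $\varrho:=cRJ^{-1/D}$. For $j=1,\dots,J$, let $n_j$ be a power of two, let $H^j$ be a Hadamard matrix of order $n_j$, and put $r_j:=c\varrho n_j^{-1/D}$. Choose $n_j$ disjoint balls of radius $r_j$ in each $A_a$ and in each $B_a$. Call their bumps $f^j_{a,u}$ and $g^j_{a,u}$, respectively, and set
\[
F_j(x,y):=\frac1{r_j}\sum_{a}\sum_{u,v=1}^{n_j}H^j_{uv}\,f^j_{a,u}(x)\,g^j_{a+j,v}(y).
\]
Each term, including the factor $1/r_j$, is $1$-Lipschitz in each variable. Over all $j,a,u,v$, at most one term is nonzero at any given pair $(x,y)$. Hence $F_1+\cdots+F_J$ has norm at most $2$ in $\mathcal L$.

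The operator $F_j$ has $Jn_j$ nonzero singular values, each comparable to $r_j^{1+D}\sqrt{n_j}$. Since $r_j^D$ is comparable to $1/(Jn_j)$ and $D\geq2$, there is $c'>0$ with
\[
\|F_j\|_1\geq c'\,J^{-1/D}\,n_j^{1/2-1/D}\geq c'\,J^{-1/2}.
\]
Also $\|F_j\|\leq r_j\to0$ as $n_j\to\infty$. We may therefore choose $n_1,n_2,\dots$ successively so that $3\,\rank(F_1+\cdots+F_{j-1})\,\|F_j\|\leq1/J$. Lemma \ref{lem:add} then gives
\[
\|F_1+\cdots+F_J\|_1\geq c'\sqrt J-1,
\]
which is unbounded as $J\to\infty$.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Comparison with earlier work}
\begin{itemize}
\item \textbf{Finite spaces.} The computation for Paley graphs is from \cite{LM}. For metrics with nonzero values in $\{1,2\}$, the bound in Theorem \ref{thm:finite} reduces to the Cauchy--Schwarz estimate familiar from graph energy \cite{KM}. The content of the theorem is that other metrics gain at most $O(n^{-1/2})$. Lemma \ref{lem:global} follows the approach of Kozma, Meyerovitch, Peled and Samotij \cite{KMPS} to the volume of the metric polytope: one makes the sides of a triangle conditionally independent and then optimizes over boxes. We maximize a sum of variances in place of a volume. The use of $\|S\|$ and $\|S\|_4$ in Lemma \ref{lem:local} comes from the theory of quasirandom graphs \cite{CGW}.

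\item \textbf{General kernels.} Gonz\'alez-Barrios and Dudley \cite{GD}, whose entropy criterion underlies that of \cite{LM}, showed that it is sharp for general integral operators. Sharp eigenvalue estimates for H\"older kernels on compact metric spaces are due to Heinrich and K\"uhn \cite{HK} and to Carl, Heinrich and K\"uhn \cite{CHK}. In those works the kernel is chosen separately from the metric. The function $f$ in \S\ref{sec:entropy} is a dyadic version, built from bent functions \cite{Rothaus}, of the classical examples for Bernstein's theorem on absolutely convergent Fourier series \cite{Kahane}.

\item \textbf{Non-traceable spaces.} The example in \cite[\S3.3]{LM} is not compact, and those in \cite{MS} have dimension at least three. We know of no earlier geodesic example with covering exponent less than three. Inverse limits of graphs with parallel sheets go back to Laakso \cite{Laakso}; see also \cite{CK}. In our construction a change of sheet has a positive cost, and these costs produce the spectrum.
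\end{itemize}

\subsection{Some open questions}
The constant $C$ in Theorem \ref{thm:finite} comes from a compactness argument, and we have not estimated it. Nor does the theorem identify the exact maximizers.

\begin{question}
Let $n$ be large. Among $n$-point spaces of diameter $2$ with the uniform measure, do all maximizers of the negative trace have their nonzero distances in $\{1,2\}$?
\end{question}

The space in Theorem \ref{thm:geodesic} uses a sparse sequence of scales and is not doubling. It determines the critical exponent for geodesic spaces, but not the logarithmic correction.

\begin{question}
Is there a non-traceable geodesic mm-space with $N(\varepsilon,X)=O\big(\varepsilon^{-2}\log^{-2}(e/\varepsilon)\big)$? Is there a non-traceable geodesic mm-space which is Ahlfors $2$-regular?
\end{question}

\appendix

\section{Relegated proofs}\label{sec:relegated}

\subsection{An inequality for three intervals}

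\begin{lemma}\label{lem:box}
Let $[a_i,b_i]\subseteq[0,2]$, $i=1,2,3$, satisfy $b_i\leq a_j+a_k$ whenever $\{i,j,k\}=\{1,2,3\}$. Then $\sum_i(b_i^2-a_i^2)^2\leq27$, with equality only if all three intervals equal $[1,2]$.
\end{lemma}
\begin{proof}
Assume that $t:=a_1$ is the smallest of the $a_i$. The claim is clear if $t\geq1$, so let $t<1$. The lengths $\ell_i:=b_i-a_i$ satisfy $\ell_2,\ell_3\leq2-t$. Adding the constraints on $b_2$ and $b_3$ gives $\ell_2+\ell_3\leq2t$. Moreover $b_i^2-a_i^2\leq\ell_i(4-\ell_i)$, and this bound is increasing in $\ell_i\in[0,2]$.

We may therefore increase $\ell_2,\ell_3$ to $t\pm u$ with $0\leq u\leq\min\{t,2-2t\}$. The sum in the lemma is then at most
\[
(4-t^2)^2+2\big(4-(2-t)^2-u^2\big)^2+8u^2(2-t)^2.
\]
This is convex in $u^2$, so only the extreme values of $u$ need to be checked.
\begin{enumerate}
\item For $u=0$ we get $16+24t^2-16t^3+3t^4$. Its derivative is $12t(2-t)^2$ and its value at $t=1$ is $27$.
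\item For $u=t\leq\frac23$ we get $16+56t^2-64t^3+17t^4$. This is increasing on $[0,\frac23]$, with final value $2048/81<27$.
\item For $u=2-2t$, write $t=1-s$ with $0<s\leq\frac13$. We get $27-s(12-100s^2)-s^2(22-83s^2)$.
\end{enumerate}
In each case the value is less than $27$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:global}}
Fix $\delta>0$ with $2\delta\leq\eta$ and $\sqrt{2\delta}\leq\eta/2$. For a probability measure $\nu$ on $[0,2]$, let $v(\nu)$ be the variance of $s^2$ under $\nu$, and put
\[
g(\nu):=\int\dist(s,\{1,2\})\,d\nu(s)+\Big(\int s^2\,d\nu(s)-\frac52\Big)^2.
\]
The function $\omega(s_1,s_2,s_3):=(2\max_is_i-s_1-s_2-s_3)_+$ measures the failure of the triangle inequality. Put
\[
\Omega(\nu_1,\nu_2,\nu_3):=\int\omega\,d(\nu_1\otimes\nu_2\otimes\nu_3).
\]
The functions $v$, $g$ and $\Omega$ are weakly continuous, and the space of triples $(\nu_1,\nu_2,\nu_3)$ is compact.

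\begin{claim}\label{cl:compact}
There are $c,L>0$, depending only on $\delta$, such that all triples satisfy
\[
\Psi_c:=\sum_iv(\nu_i)+c\Big(\sum_ig(\nu_i)-3\delta\Big)\leq\frac{27}4+L\,\Omega(\nu_1,\nu_2,\nu_3).
\]
\end{claim}
\begin{proof}
Suppose that $\Omega=0$. Then the convex hulls $[a_i,b_i]$ of the supports satisfy the hypothesis of Lemma \ref{lem:box}. We have $v(\nu_i)\leq(b_i^2-a_i^2)^2/4$, with equality only if $\nu_i$ is uniform on $\{a_i,b_i\}$. So $\sum_iv(\nu_i)\leq27/4$, and equality forces $\sum_ig(\nu_i)=0$.

On the compact set $\{\Omega=0,\ \sum_ig(\nu_i)\geq3\delta\}$, the sum of the variances is thus bounded away from $27/4$. Hence, for small $c>0$, we have $\Psi_c<27/4$ on all of $\{\Omega=0\}$. It follows that $\Omega$ is bounded away from zero on the compact set $\{\Psi_c\geq27/4\}$, and any large $L$ will do.
\end{proof}

Choose a polynomial $p$ with $|p-\omega|\leq c\delta/(3L)$ on $[0,2]^3$, and let $J\geq2$ be an integer bounding its degree. We use the cut norm
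\[
\|F\|_\square:=\sup_{|f|,|h|\leq1}\big|\E\,f(x)F(x,y)h(y)\big|.
\]
For a partition $\Pi$ of $X$, let $F_\Pi$ be obtained by averaging $F$ over products of parts.

Let $\epsilon>0$. By the weak regularity lemma \cite{FK}, there is a partition $\Pi$, with a number of parts bounded in terms of $J$ and $\epsilon$, such that
\[
\|d^j-(d^j)_\Pi\|_\square\leq\epsilon\qquad\text{for }1\leq j\leq J.
\]
The usual proof applies to any $\mu$. If one of these inequalities fails, it fails for some $\pm1$-valued $f,h$. Refining $\Pi$ by their level sets increases $\sum_j\|(d^j)_\Pi\|_2^2\leq J4^J$ by at least $\epsilon^2$.

Let $\nu_{xy}$ be the law of the distance between independent random points of the parts containing $x$ and $y$. Its $j$-th moment is $(d^j)_\Pi(x,y)$. By fixing $z$, we see that any three kernels satisfy
\[
\big|\E\,F_1(x,y)F_2(y,z)F_3(z,x)\big|\leq\|F_1\|_\square\,\sup|F_2|\,\sup|F_3|.
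\]
We apply this to the monomials of $p$, replacing one factor at a time. If $\epsilon$ is small enough in terms of $\eta$, then
\[
\left|\,\E\int p\,d(\nu_{xy}\otimes\nu_{yz}\otimes\nu_{zx})-\E\,p\big(d(x,y),d(y,z),d(z,x)\big)\right|\leq\frac{c\delta}{3L}.
\]
Since $\omega$ vanishes on every triangle of $X$, we conclude that $L\,\E\,\Omega(\nu_{xy},\nu_{yz},\nu_{zx})\leq c\delta$.

Put $M:=W_\Pi$. Then $\|M\|_1\leq\frac52\sqrt{|\Pi|}$, and
\[
\E\,v(\nu_{xy})=\|W-M\|_2^2,\qquad\E\,g(\nu_{xy})=V+\|M\|_2^2.
\]
Averaging the inequality of Claim \ref{cl:compact} gives
\[
\|W-M\|_2^2\leq\tfrac94-c\,\big(V+\|M\|_2^2-\tfrac43\delta\big).
\]
If $V+\|M\|_2^2\geq2\delta$, then alternative (1) holds. Otherwise $V\leq\eta$ and $\|M\|\leq\eta/2$. Write $\|W-M\|_4^4$ as an average over $4$-cycles and fix two adjacent vertices of the cycle. Since $|W-M|\leq4$, this gives
\[
\|W-M\|^4\leq\|W-M\|_4^4\leq4^3\,\|W-M\|_\square\leq64\,\epsilon.
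\]
If we also require $64\,\epsilon\leq(\eta/2)^4$, then alternative (2) holds.\qed

\section{Facts about singular values}\label{sec:operators}

We use the following standard properties of compact operators $T,T'$ without further comment; see \cite{Simon}.
\begin{itemize}
\item $s_i(ATB)\leq\|A\|\,\|B\|\,s_i(T)$ for bounded $A$ and $B$.
\item If $\rank(T')\leq k$, then $\|T'\|_1\leq\sqrt k\,\|T'\|_2$, $s_{i+k}(T+T')\leq s_i(T)$, and $\sum_{i>k}s_i(T)^2\leq\|T-T'\|_2^2$.
\item $|\tr(T^*T')|\leq\sum_is_i(T)s_i(T')$ for Hilbert--Schmidt $T$ and $T'$.
\item The trace norm of a block operator is at least the sum of the trace norms of its diagonal blocks.
\end{itemize}

\begin{lemma}\label{lem:add}
If $T$ has rank $k$ and $T'$ is trace class, then $\|T+T'\|_1\geq\|T\|_1+\|T'\|_1-3k\,\|T'\|$.
\end{lemma}
\begin{proof}
Let $P_1$ and $P_2$ be the orthogonal projections onto the ranges of $T$ and $T^*$. Then
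\[
\|T+T'\|_1\geq\|T+P_1T'P_2\|_1+\|P_1^\perp T'P_2^\perp\|_1.
\]
We have $P_1^\perp T'P_2^\perp=T'-P_1T'-P_1^\perp T'P_2$. Each of $P_1T'P_2$, $P_1T'$ and $P_1^\perp T'P_2$ has trace norm at most $k\|T'\|$.
\end{proof}

\begin{lemma}\label{lem:negtrace}
An mm-space $\mX$ is traceable if and only if $\trng(\K_\mX)<\infty$.
\end{lemma}
\begin{proof}
Only one direction needs an argument. Let $E_m$ be the conditional expectations for an increasing sequence of finite partitions which generate the Borel sets. The kernel of $\K_\mX$ is bounded by $\diam(X)^2$, and hence so is $\tr(E_m\K_\mX E_m)$. The positive part $\K_\mX^+$ of the operator therefore satisfies
\[
\tr(E_m\K_\mX^+E_m)\leq\diam(X)^2+\trng(\K_\mX).
\]
The left side increases to $\tr(\K_\mX^+)$.
\end{proof}

\end{document}
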